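# Closed-form thresholding formulas of $L_q$ regularization for all $0<q<1$ and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Sun and Xu gave a closed-form thresholding formula for $L_{2/3}$ regularization. We treat every exponent $q\in(0,1)$. We express the minimizer by one real integral of elementary functions, and we construct finite formulas whose $n$th member has relative error below $4\cdot69^{-3^{n-1}}$ for every exponent, weight and input above the threshold. Once the threshold is known, two powers and three square roots thus give relative error below $10^{-16}$ in exact arithmetic. Two lower bounds complement these formulas. For rational $q\ne\frac12,\frac23$, accuracy $\varepsilon$ requires $\Omega(\log\log(1/\varepsilon))$ arithmetic operations and roots of bounded order, which matches our construction. Moreover, no finite formula is exact on an open set of exponents and inputs, even if it may use arbitrary smooth functions of one variable and solutions of linear differential equations.

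**Keywords:** Sparsity; $L_q$ regularization; Thresholding formula; Image deconvolution; Abel–Ruffini theorem; Analytic complexity

## 1. Introduction

Restoring a blurred photograph is an ill-posed problem, and a common remedy is to penalize the image gradients by an $L_q$ term with $0<q<1$. Splitting algorithms for this model [1,2] solve, at every pixel and in every iteration, the scalar problem

$$x^*=\operatorname*{argmin}_x\{f(x)=(x-a)^2+\lambda|x|^q\}.\tag{1.1}$$

Exponents between $0.5$ and $0.8$ fit natural images well [1,2], so it is desirable to solve (1.1) quickly for any $q$.

Xu et al. [3] solved (1.1) in closed form for $q=\frac12$, and Cao, Sun and Xu [1, Theorem 3.4] did so for $q=\frac23$. For general $q$ the threshold is known, and the nonzero minimizer is usually computed by a fixed-point or Newton iteration [4–6]. The closest work to ours is that of Shen and Yu [7]. They give an exact power series and a Mellin–Barnes integral for every $q$, and hypergeometric formulas for rational $q$. They also report a Galois-theoretic classification of exact radical formulas. Their series converges more and more slowly as $q\to1$, and no truncation of it has bounded relative error over all exponents (Proposition 4.1).

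This leaves the question of how far a short formula like that of [1] can be extended. Our answers are as follows.

- **An exact formula.** For every $q\in(0,1)$, the minimizer is given by a proper real integral of elementary functions (Theorem 3.3).
- **Uniformly accurate finite formulas.** We give explicit formulas with relative errors at most $q/20$, $q^4/96000$, $10^{-16}q^{13},\dots$ for all $q$, $\lambda$ and $a$ above the threshold (Theorem 3.5). The third needs two transcendental evaluations per input, as does the formula of [1].
- **Optimal length.** For each rational $q\ne\frac12,\frac23$, these formulas have the optimal order of length among programs that use arithmetic, comparisons and roots of bounded order (Theorem 3.6, Corollary 3.7).
- **No exact finite formula.** Algebraic functions, arbitrary smooth functions of one variable and solutions of linear differential equations cannot express the minimizer on any open set of pairs $(q,a)$ above the threshold (Theorem 3.8). Even if the formula may change with $q$, countably many holomorphic functions of one variable give exact formulas for only countably many exponents, and this is sharp (Corollary 3.9).

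Several ingredients are borrowed. The kernel of our integral is the parametrization of the Fuss–Catalan law due to Biane, Haagerup–Möller and Neuschel; see [8, Eq. (2.7)]. Theorem 3.3 is a short consequence of it, and similar integrals are known for the Lambert function [9]. Replacing the difficult term of an equation by a simple rational function is a standard device for secular equations [10]. The order $\log\log(1/\varepsilon)$ is familiar from Newton's method, and Renegar [11] proved it optimal for polynomial root finding by arithmetic operations. Our lower bound allows radicals and is a quantitative form of Arnold's monodromy proof of the Abel–Ruffini theorem [12]. Functions that are not superpositions of analytic functions of one variable were studied by Ostrowski [13], Beloshapka [14] and Stepanova [15]. Our proof for the thresholding function follows the Liouville-type method of towers of differential fields and rests on Ax's theorem [16].

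Section 2 recalls the deconvolution model. Section 3 presents the formulas, their limits and the resulting algorithm. Section 4 compares them with earlier formulas, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Image deconvolution based on non-convex regularization

### 2.1. Formulation

Let $\mathbf y$ be the observed image, $K$ the blur matrix, and $F_1,F_2$ the horizontal and vertical difference matrices. With a weight $\gamma>0$, the model of [1,2] is

$$\min_{\mathbf x}\ \frac\gamma2\|K\mathbf x-\mathbf y\|_2^2+\|F_1\mathbf x\|_q^q+\|F_2\mathbf x\|_q^q.\tag{2.1}$$

### 2.2. Half-quadratic splitting algorithm

Each term $\|F_i\mathbf x\|_q^q$ is replaced by $\frac\beta2\|F_i\mathbf x-\mathbf u_i\|_2^2+\|\mathbf u_i\|_q^q$. One then minimizes alternately in $\mathbf x$ and $\mathbf u_i$ while increasing $\beta$. The $\mathbf x$-subproblem is the linear system

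$$\Big(F_1^TF_1+F_2^TF_2+\frac\gamma\beta K^TK\Big)\mathbf x=F_1^T\mathbf u_1+F_2^T\mathbf u_2+\frac\gamma\beta K^T\mathbf y,\tag{2.2}$$

which the FFT diagonalizes under periodic boundary conditions. The $\mathbf u$-subproblem separates into copies of (1.1) with $\lambda=2/\beta$ and $a=(F_i\mathbf x)_j$.

## 3. Image deconvolution based on thresholding formulas of $L_q$ regularization

We first recall the result of [1]. For $q=\frac23$ and $|a|>\frac23(3\lambda^3)^{1/4}$,

$$x^*=\operatorname{sign}(a)\left(\frac{A+\sqrt{2|a|/A-A^2}}2\right)^3,\qquad A=\frac{2\lambda^{1/4}}{\sqrt3}\sqrt{\cosh\Big(\frac13\operatorname{arccosh}\frac{27a^2}{16\lambda^{3/2}}\Big)},\tag{3.1}$$

and $0$ is a minimizer for all other $a$.

From now on $0<q<1$ and $\lambda>0$. We write

$$s=1-q,\quad p=2-q,\quad \mu=\frac{\lambda q}2,\quad \rho=(\lambda s)^{1/p},\quad \tau=\frac{p\rho}{2s},\quad G(x)=x+\mu x^{-s}.$$

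### 3.1. The exact thresholding formula

The first lemma is known [4–6]. We include its short proof.

**Lemma 3.1.** *If $|a|<\tau$, the only minimizer of $f$ is $0$. If $|a|=\tau$, the minimizers are $0$ and $\operatorname{sign}(a)\rho$. If $|a|>\tau$, the only minimizer is $\operatorname{sign}(a)T$, where $T=T_q(|a|)$ is the unique solution of $G(x)=|a|$ in $(\rho,\infty)$.*

**Proof.** By symmetry let $a\ge0$. Then $f(x)>f(0)$ for $x<0$. For $x>0$,

$$f(x)-f(0)=2x(H(x)-a),\qquad H(x)=\tfrac12(x+\lambda x^{-s}).$$

The minimum of $H$ is $\tau$, attained only at $\rho$. This settles the case $a\le\tau$.

If $a>\tau$, a minimizer is positive and satisfies $G(x)=a>H(x)$. The inequality $G(x)>H(x)$ is equivalent to $x>\rho$. Finally, $G(\rho)=\tau$ and $G'\ge1-q/2$ on $[\rho,\infty)$. $\square$

For $0<\theta<\pi$ define

$$W(\theta)=\frac{\sin\theta}{\sin(\theta/p)}\left(\frac{\sin\theta}{\sin(s\theta/p)}\right)^{s},\qquad z_c=\frac{s^s}{p^p}.$$

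**Lemma 3.2.** *We have $0<W\le1/z_c$, and $\frac1\pi\int_0^\pi W(\theta)^n\,d\theta=\binom{pn}{n}$ for every integer $n\ge1$.*

**Proof.** See Appendix A. $\square$

**Theorem 3.3.** *For every $0<q<1$ and $\lambda>0$, a global minimizer of (1.1) is $x^*=0$ if $|a|\le\tau$, and*

$$x^*=\operatorname{sign}(a)\exp\left(\frac1{(2-q)\pi}\int_0^\pi\log\Big(|a|^{2-q}-\frac{\lambda q}2W(\theta)\Big)\,d\theta\right)\quad\text{if }|a|>\tau.\tag{3.2}$$

**Proof.** The map $u\mapsto u^s(1-u)$ has negative derivative on $(s/p,1]$ and maps this interval onto $[0,z_c)$. Let $u(z)$ be its inverse, which is real analytic.

For $a>\tau$ put $z=\mu a^{-p}$. The equation $G(T)=a$ gives $(T/a)^s(1-T/a)=z$. Moreover,

$$T/a=(1+\mu T^{-p})^{-1}>(1+\mu\rho^{-p})^{-1}=2s/p.$$

Hence $z<z_c$ and $T=a\,u(z)$.

The function $\zeta=1/u-1$ satisfies $\zeta=z(1+\zeta)^p$. For small $z$, Lagrange inversion gives

$$\log(1+\zeta)=\sum_{n\ge1}\frac{z^n}n\binom{pn-1}{n-1}=\frac1p\sum_{n\ge1}\frac{z^n}n\binom{pn}n.$$

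By Lemma 3.2 it follows that

$$u(z)=\exp\left(\frac1{p\pi}\int_0^\pi\log(1-zW(\theta))\,d\theta\right).\tag{3.3}$$

The right side is holomorphic for $|z|<z_c$, so (3.3) holds on all of $[0,z_c)$. Multiplying by $a$ gives (3.2). $\square$

Thus $|x^*|^{2-q}$ is a geometric mean of soft-thresholded values of $|a|^{2-q}$. As $q\to1$ we have $W\to1$ and $\tau\to\lambda/2$, which is soft thresholding. As $q\to0$ we have $\mu\to0$ and $\tau\to\sqrt\lambda$, which is hard thresholding.

### 3.2. Finite thresholding formulas with uniform accuracy

The idea is to replace the power in $G$ by its osculating Möbius function and to solve the resulting quadratic equation exactly. For $h\ge0$ let

$$L(h)=\frac{1-(1+h)^{-s}}s,\qquad P(h)=\frac h{1+ph/2}.$$

The next lemma bounds the error of this replacement on the whole half-line, independently of $q$.

**Lemma 3.4.** *With $t=h/(2+h)$, we have $0\le L(h)-P(h)\le2(\operatorname{artanh}t-t)$.*

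**Proof.** Let $c=p/2\in(\frac12,1)$ and $R_c=(1+c\xi)(1+\xi)^{-c}$ for $\xi\ge0$. Then

$$L'(\xi)-P'(\xi)=(1+\xi)^{-2c}(1-R_c^{-2}).$$

For $c\ge\frac12$ we have $\partial_c\log R_c\le\frac{2\xi}{2+\xi}-\log(1+\xi)\le0$. Hence $1=R_1\le R_c\le R_{1/2}$, and

$$0\le L'(\xi)-P'(\xi)\le(1+\xi)^{-1}-(1+\xi/2)^{-2}.$$

The integral of the right side over $[0,h]$ is $\log(1+h)-2t=2(\operatorname{artanh}t-t)$. $\square$

For $|a|>\tau$, set $x_0=\rho$ and define

$$\begin{gathered}w_n=\mu x_n^{q-1},\qquad d_n=\frac{|a|-x_n-w_n}{x_n},\qquad b_n=1-\frac{sw_n}{x_n}-\frac{p\,d_n}2,\\ x_{n+1}=x_n\left(1+\frac{\sqrt{b_n^2+2p\,d_n}-b_n}p\right).\end{gathered}\tag{3.4}$$

Since $w_0=\tau-\rho$, the formula $x_n$ needs $n$ square roots and only $n-1$ powers once $\rho$ is known.

**Theorem 3.5.** *For every $0<q<1$, $\lambda>0$, $|a|>\tau$ and $n\ge1$,*

$$0\le\frac{|x^*|-x_n}{|x^*|}\le\sqrt{\frac{12}q}\left(\frac{q^{3/2}}{40\sqrt3}\right)^{3^{n-1}}<4\cdot69^{-3^{n-1}}.\tag{3.5}$$

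*In particular, the relative errors of $x_1,x_2,x_3$ are at most $q/20$, $q^4/96000$ and $10^{-16}q^{13}$.*

**Proof.** See Appendix B. $\square$

### 3.3. The limits of closed-form thresholding

We first show that the length of these formulas has the right order. Fix an integer $k\ge2$. A *radical formula of length at most $N$* is a term $\phi$ of a sequence $\phi_0=a,\phi_1,\dots,\phi_N$ of algebraic functions of $a$, in which each $\phi_j$ with $j\ge1$ is one of the following:

- a complex constant;
- the sum, difference, product or quotient of two earlier terms;
- a root of order at most $k$ of an earlier term.

A *value* of $\phi$ at a point is the value there of any of its branches.

**Theorem 3.6.** *Let $q\in(0,1)\setminus\{\frac12,\frac23\}$ be rational. Fix $\lambda$, $k$ and a compact interval $I\subset(\tau,\infty)$ of positive length. There are $C>1$ and $\delta_0>0$ with the following property. For every radical formula $\phi$ of length at most $N$, where $N\ge1$, and every $0<\delta\le\delta_0$, all values of $\phi$ satisfy*

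$$|\phi(a)-T_q(a)|\ge\delta^{\,C^N}$$

*for all $a\in I$ outside a set of measure at most $\delta$.*

**Proof.** See Appendix C. $\square$

The two exceptions are necessary, because they lead to a cubic and a quartic equation.

**Corollary 3.7.** *Let $q\in(0,1)\setminus\{\frac12,\frac23\}$ be rational with denominator at most $k$, and fix $\lambda$. Consider programs whose operations are real constants, arithmetic, comparisons and real roots of order at most $k$. The least worst-case number of operations needed to compute $T_q(a)$ with relative error $\varepsilon$ for all $a>\tau$ is $\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.*

**Proof.** Each step of (3.4) takes a bounded number of these operations, so Theorem 3.5 gives the upper bound.

A program that stops within $N$ operations has at most $2^N$ execution paths. Its intermediate results are semialgebraic in $a$. Hence, apart from finitely many inputs, the path is locally constant and the intermediate results are locally analytic. Each path yields at most $k^N$ radical formulas, one for each choice of the roots.

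Fix $I$ and apply Theorem 3.6 to all these formulas, with $\delta=(2k)^{-N}\min\{\delta_0,|I|/2\}$. The exceptional sets cover at most half of $I$. So some input in $I$ has error at least $\delta^{C^N}\ge\exp(-C_1^N)$, where $C_1$ does not depend on $N$. Since $T_q$ is bounded on $I$, the lower bound follows. $\square$

One might hope that special functions would give an exact finite formula for all $q$. To exclude this we allow a very wide class. Fix $\lambda$ and a nonempty open set $\Omega\subset\{(q,a):0<q<1,\ a>\tau\}$. A *finite formula* on $\Omega$ is a finite list of smooth complex-valued functions on $\Omega$ that begins with $q$ and $a$. Each further entry $g$ must arise in one of three ways.

- **(F1)** It is a constant, or it comes from earlier entries by an arithmetic operation (with nowhere vanishing denominator) or a partial derivative, or it is a root of a monic polynomial whose coefficients are earlier entries.
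- **(F2)** $g=F(t)$, where $t$ is an earlier entry and $F$ is *any* function of one variable that is holomorphic near the range of $t$, or $C^\infty$ there if $t$ is real.
- **(F3)** $D^rg+k_{r-1}D^{r-1}g+\dots+k_0g=k_*$ with $r\ge1$ and $D=\alpha\partial_q+\beta\partial_a$. Here $\alpha,\beta,k_*$ and the $k_j$ are earlier entries, and $\alpha,\beta$ have no common zero.

Rule (F2) includes the elementary functions and the Lambert, Gamma and zeta functions. Rule (F3) includes indefinite integrals and, locally, hypergeometric functions whose parameters vary with $q$.

**Theorem 3.8.** *The function $(q,a)\mapsto T_q(a)$ is not an entry of any finite formula on any $\Omega$.*

**Proof.** See Appendix D. $\square$

So the definite integral in (3.2) cannot be eliminated by these operations. Smoothness in (F2) cannot be weakened to continuity, by Kolmogorov's superposition theorem [17].

Formula (3.1) is tailored to one exponent, so we also consider formulas that change with $q$. A *library* is a countable set of holomorphic functions, each defined on an open subset of $\mathbb C$. It *serves* $q$ if, on some interval of inputs $a>\tau$, the function $T_q$ is a finite composition of $a$, complex constants, arithmetic operations and members of the library. The composition and the constants may depend on $q$ in any way.

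**Corollary 3.9.** *Fix $\lambda>0$. All exponents in a set $S\subset(0,1)$ are served by a common library if and only if $S$ is at most countable.*

**Proof.** See Appendix E. $\square$

### 3.4. Image deconvolution algorithm

Inserting (3.4) into the scheme of [1,2] gives the following algorithm.

> **Algorithm 1. Image deconvolution for any $0<q<1$**
>
> **Input:** $\mathbf y$, $K$, $\gamma$, $q$, and an increasing finite list of values of $\beta$.
>
> **Step 1.** Set $\mathbf x=\mathbf y$.
>
> **Step 2.** For each $\beta$, compute $\rho$ and $\tau$ with $\lambda=2/\beta$. Then repeat a fixed number of times:
> - For each $a=(F_i\mathbf x)_j$, set $(\mathbf u_i)_j=0$ if $|a|\le\tau$, and $(\mathbf u_i)_j=\operatorname{sign}(a)\,x_3$ otherwise.
> - Solve (2.2) for $\mathbf x$.
>
> **Output:** $\mathbf x$.

In exact arithmetic, each $\mathbf u$-step has the same support as a global minimizer of its subproblem, and componentwise relative error below $10^{-16}$.

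## 4. Comparison with earlier formulas

The comparisons below are proved bounds in exact arithmetic. We report no timings or imaging experiments.

### 4.1. Comparison for cost

Table 1 counts the work per input above the threshold. Quantities that depend only on $q$ and $\lambda$ are precomputed.

**Table 1.** Cost and guaranteed relative error.

| Formula | Exponents | Transcendental evaluations | Square roots | Relative error |
|---|---|---|---|---|
| (3.1), from [1] | $q=2/3$ | 2 | 2 | $0$ |
| $x_1$ | all | 0 | 1 | $\le0.05$ |
| $x_2$ | all | 1 | 2 | $<1.1\times10^{-5}$ |
| $x_3$ | all | 2 | 3 | $<10^{-16}$ |
| $x_4$ | all | 3 | 4 | $<10^{-49}$ |

### 4.2. Comparison for accuracy

In our notation, the series of [7, Theorem 3.3] is

$$\frac T{|a|}=1-z-\sum_{n\ge2}\frac{z^n}{n!}\prod_{j=0}^{n-2}(ns+j),\qquad z=\mu|a|^{-p}.\tag{4.1}$$

No truncation of it satisfies a bound like (3.5).

**Proposition 4.1.** *For each fixed $N\ge1$, the relative error of (4.1) truncated after $z^N$ is unbounded over $0<q<1$ and $|a|>\tau$.*

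**Proof.** The omitted terms have the same sign, and the coefficient of $z^n$ has modulus at least $ns\,(n-2)!/n!=s/(n-1)$. As $|a|\downarrow\tau$, we have $T/|a|\to2s/p$ and $z\to z_q=(2s/p)^sq/p$. The limiting relative error is therefore at least $\frac p2\sum_{n>N}z_q^n/(n-1)$. As $q\to1$ we have $z_q\to1$, and this sum tends to infinity. $\square$

The Mellin–Barnes correction in [7] is a different evaluator. It requires numerical quadrature, and its stated error constants depend on the exponent.

## 5. Conclusion and future work

We extended the $L_{2/3}$ thresholding formula to all $0<q<1$, exactly by an integral and to uniform accuracy by short finite formulas. For rational $q\ne\frac12,\frac23$, the finite formulas have the optimal order of length among programs using roots of bounded order. No formula of the types (F1)–(F3) is exact on an open set of exponents and inputs.

Two questions remain. We have no lower bound on the length of approximate formulas when irrational powers or other transcendental functions are allowed. We have also not analyzed the rounding errors of (3.4).

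## Appendix A. The proof of Lemma 3.2

Since $\sin\xi/\xi$ decreases on $(0,\pi)$, we have $\sin\theta\le p\sin(\theta/p)$ and $\sin\theta\le(p/s)\sin(s\theta/p)$. Thus $0<W\le p(p/s)^s=1/z_c$.

Consider the curve

$$\zeta(\theta)=r(\theta)e^{i\theta},\qquad r(\theta)=\frac{\sin(\theta/p)}{\sin(s\theta/p)},\qquad-\pi\le\theta\le\pi.$$

The function $r$ is smooth, positive and even, and $r(\pm\pi)=1$. So the curve is closed, winds once around $0$, and meets $(-\infty,-1]$ only at $-1$. Because $\theta/p+s\theta/p=\theta$, the addition formula for the sine gives

$$1+\zeta=\frac{\sin\theta}{\sin(s\theta/p)}\,e^{i\theta/p}.$$

With the principal power, it follows that $(1+\zeta)^p/\zeta=W(|\theta|)$.

The function $(1+\zeta)^{pn}$ is holomorphic inside the curve and continuous up to it. Cauchy's formula gives

$$\binom{pn}n=\frac1{2\pi i}\oint\frac{(1+\zeta)^{pn}}{\zeta^{n+1}}\,d\zeta=\frac1{2\pi i}\int_{-\pi}^{\pi}W(|\theta|)^n\Big(\frac{r'}r+i\Big)\,d\theta.$$

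The term containing $r'/r$ is odd and integrates to zero. $\square$

## Appendix B. The proof of Theorem 3.5

Let $e_n=1-x_n/T$. We show that if $\rho\le x_n\le T$, then $x_n\le x_{n+1}\le T$ and

$$e_{n+1}\le q\min\Big\{\frac1{20},\frac{e_n^3}{12}\Big\}.\tag{B.1}$$

The hypothesis holds for $n=0$, so this gives (B.1) for all $n$.

Write $T=x_n(1+h)$ and $\kappa=sw_n/x_n$. Then $h\ge0$, $d_n\ge0$, and $0<\kappa\le\mu s\rho^{-p}=q/2$. Dividing $G(T)-G(x_n)=x_nd_n$ by $x_n$ gives

$$h-\kappa L(h)=d_n.$$

The function $\xi-\kappa P(\xi)$ increases from $0$ to $\infty$ on $[0,\infty)$. It takes the value $d_n$ at the nonnegative root $\hat h$ of $\frac p2\xi^2+b_n\xi-d_n$. By (3.4), $x_{n+1}=x_n(1+\hat h)$. Since $P\le L$, we have $0\le\hat h\le h$.

Subtracting the equations for $h$ and $\hat h$ gives

$$(h-\hat h)\left(1-\frac\kappa{(1+ph/2)(1+p\hat h/2)}\right)=\kappa\,(L(h)-P(h)).$$

Put $t=h/(2+h)\in[0,1)$. The large bracket is at least $1-\frac1{2+h}=\frac{1+t}2$. Also $e_{n+1}=(h-\hat h)/(1+h)$ and $1+h=\frac{1+t}{1-t}$. Lemma 3.4 therefore yields

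$$e_{n+1}\le\frac{2q(1-t)}{(1+t)^2}(\operatorname{artanh}t-t).$$

The Taylor series of $\operatorname{artanh}$ gives

$$\operatorname{artanh}t-t\le\frac{t^3}3+\frac{t^5}{5(1-t^2)}=\frac{t^3(5-2t^2)}{15(1-t^2)}.$$

Hence

$$e_{n+1}\le q\,\psi(t),\qquad\psi(t)=\frac{2t^3(5-2t^2)}{15(1+t)^3}.$$

Since $e_n=2t/(1+t)$, we have $\psi(t)\le e_n^3/12$. Moreover, on $(0,1]$,

$$\frac{\psi'(t)}{\psi(t)}=\frac3{t(1+t)}-\frac{4t}{5-2t^2}\ge\frac32-\frac43>0,$$

so $\psi(t)\le\psi(1)=1/20$. This proves (B.1).

The middle bound in (3.5) is the solution of the recursion $\varepsilon_1=q/20$, $\varepsilon_{n+1}=q\varepsilon_n^3/12$. The remaining claims follow from $\sqrt{12}<4$, $40\sqrt3>69$ and $12\cdot96000^3>10^{16}$. $\square$

## Appendix C. The proof of Theorem 3.6

We show that a formula which is too close to $T_q$ at one typical point stays close to it along enough loops to inherit its monodromy. The notation is local to this appendix.

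**Step 1: the monodromy of $T_q$.** Write $q=m/n$ in lowest terms, $\ell=n-m$ and $d=n+\ell$. The excluded exponents are exactly those with $d\le4$, so $d\ge5$. The function $T_q$ is a root of

$$M(a,x)=(x-a)^nx^\ell-(-\mu)^n.$$

Since $\gcd(n,\ell)=1$, the curve $M=0$ is the image of $\mathbb C\setminus\{0\}$ under $v\mapsto(v^n+\mu v^{-\ell},v^n)$. It is therefore irreducible, and the monodromy group is transitive on the $d$ roots.

Logarithmic differentiation shows that a multiple root must equal $\ell a/d$ and is exactly double. It occurs when $a^d=\mu^nd^d/(n^n\ell^\ell)$. So there are $d$ finite branch points, and each contributes a transposition. A transitive group generated by transpositions is the full symmetric group, so the monodromy group is $S_d$.

The branch points satisfy $\mu|a|^{-p}=z_c$, while $\mu a^{-p}<z_c$ on $I$. Hence there is $r_0\in(0,1)$ such that the roots of $M(a,\cdot)$ are at least $2r_0$ apart for $a\in I$.

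**Step 2: the polynomial of differences.** On the compact Riemann surface of $\mathbb C(\phi_0,\dots,\phi_N)$, the function $a$ has degree at most $k^N$. An arithmetic operation at most adds degrees, and a root does not increase the degree. Thus $\phi$ has degree at most $(2k)^N$, and its irreducible polynomial $Q(a,X)$ has degree at most $(2k)^N$ in each variable.

Let $x_1(a),\dots,x_d(a)$ be the roots of the monic polynomial $M(a,\cdot)$. They are $O(|a|)$ at infinity. Therefore

$$R(a,Y)=\prod_{i=1}^dQ(a,x_i(a)+Y)=\sum_jR_j(a)Y^j$$

is a nonzero polynomial of degree at most $E=2d(2k)^N$ in each variable. Let $Z$ be the set of zeros of the nonzero $R_j$. It has at most $J=E(E+1)$ elements.

**Step 3: a modulus that the differences avoid.** Fix $b\ge2$ such that $I$ and the branch points lie in $|a|<b-1$. Let $\mathcal S$ be the square $|\operatorname{Re}a|,|\operatorname{Im}a|\le b$. Assume $\delta_0\le1/(6b)$ and put $\eta=\delta/(2J)$. Call $a\in\mathcal S$ *good* if its distance from $Z$ is at least $\eta$.

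Factor each nonzero $R_j$, using the factor $a-\alpha$ for a zero $|\alpha|\le4b$ and the factor $1-a/\alpha$ for the other zeros. At a good point, every factor has modulus in $[\eta,1/\eta]$. So there are constants $c_j>0$ with

$$\eta^Ec_j\le|R_j(a)|\le\eta^{-E}c_j\qquad\text{for all good }a.$$

Let $\Lambda=(E+1)\eta^{-2E}$. For $i\ne j$, the ratio $c_ir^i/(c_jr^j)$ lies in $[1/\Lambda,\Lambda]$ only when $\log r$ lies in an interval of length at most $2\log\Lambda$. There are at most $J/2$ pairs. Hence we can choose

$$r\in[r_0\Lambda^{-J-1},r_0]$$

such that one of the numbers $c_jr^j$ exceeds $\Lambda$ times each of the others. The corresponding term of $R$ then exceeds the sum of the rest in modulus, so

$$R(a,Y)\ne0\qquad\text{whenever }a\text{ is good and }|Y|=r.\tag{C.1}$$

Moreover,

$$\log\frac1r\le\log\frac1{r_0}+(J+1)\Big(\log(E+1)+2E\log\frac{2J}\delta\Big)\le C^N\log\frac1\delta$$

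for a constant $C$ independent of $N$, $\phi$ and $\delta$. Thus $r\ge\delta^{C^N}$.

**Step 4: good loops.** Call a horizontal or vertical line *admissible* if two conditions hold. Its distance from $Z$ is at least $\eta$, and it avoids the branch points of $M$ and the finitely many zeros of the leading coefficient and the discriminant of $Q$. In each direction, the coordinates of inadmissible lines form a set of measure at most $2J\eta=\delta$.

Let $a_0\in I$ lie on an admissible vertical line. This excludes a set of measure at most $\delta$. Every interval of length $2\delta_0$ contains admissible coordinates. Take $\delta_0$ small compared with the distances between the branch points of $M$. Then admissible lines form a finite rectangular grid $\Gamma\subset\mathcal S$ that passes through $a_0$, surrounds all the branch points, and has at most one of them in each cell.

The loops in $\Gamma$ generate the fundamental group of the plane minus these branch points. So $\pi_1(\Gamma,a_0)$ acts on the roots of $M(a_0,\cdot)$ as the full group $S_d$.

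**Step 5: the contradiction.** Let $H$ be the kernel of the action of $\pi_1(\Gamma,a_0)$ on the roots of $Q(a_0,\cdot)$. Since $\phi$ is expressed by radicals, its monodromy group is solvable. Hence $\pi_1(\Gamma,a_0)/H$ is solvable.

Suppose that a root $X_0$ of $Q(a_0,\cdot)$ satisfies $|X_0-T_q(a_0)|<r$. Continue both roots along a loop in $\Gamma$. Their difference is always a zero of $R(a,\cdot)$, so by (C.1) its modulus stays below $r$.

If the loop lies in $H$, then $X_0$ returns to itself. The continuation of $T_q$ then ends less than $2r\le2r_0$ from $T_q(a_0)$, so it also returns to itself. The image of $H$ in $S_d$ is thus a normal subgroup that fixes a point, and so it is trivial. This makes $S_d$ a quotient of a solvable group, which is false for $d\ge5$.

Every value of $\phi$ at $a_0$ therefore differs from $T_q(a_0)$ by at least $r\ge\delta^{C^N}$. $\square$

## Appendix D. The proof of Theorem 3.8

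We use the following case of Ax's theorem.

**Theorem** (Ax [16, Theorem 3]). *Let $\mathcal F$ be a field of characteristic zero with a derivation $D$ and field of constants $\mathcal C$. Suppose that $A_i,u_i\in\mathcal F$ satisfy $u_i\ne0$ and $Du_i=u_i\,DA_i$ for $1\le i\le n$, and that the $A_i$ are linearly independent over $\mathbb Q$ modulo $\mathcal C$. Then $\mathcal C(A_1,u_1,\dots,A_n,u_n)$ has transcendence degree at least $n+1$ over $\mathcal C$.*

**Normalization.** We use the coordinates $s=1-q$ and $y=\log(\mu a^{-p})$. The functions $q$, $a$ and $\log a$ are obtained from $s,y$ by (F1) and (F2), and

$$\partial_q=-\partial_s+(1/q+\log a)\,\partial_y,\qquad\partial_a=-(p/a)\,\partial_y.$$

So a finite formula for $T$ would give a finite formula, in the coordinates $(s,y)$, for $u=T/a$. This function satisfies

$$y=s\log u+\log(1-u).$$

Put $A=\log u$ and $w=u/(1-u)$, and note that $w>s$. Differentiation gives

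$$A_y=\frac1{s-w},\qquad A_s=-\frac A{s-w},\qquad w_y=\frac{w(1+w)}{s-w}.\tag{D.1}$$

Fix a point $(s_0,y_0)$ of the domain and replace each smooth function by its Taylor series there. These series lie in the fraction field $\mathcal M$ of $\mathbb C[[s-s_0,y-y_0]]$.

Call a subfield $K\subset\mathcal M$ *closed* if it contains $\mathbb C(s,y)$, is stable under $\partial_s$ and $\partial_y$, and is algebraically closed in $\mathcal M$. We have $A=-u_s/u_y$ and $w=s-1/A_y$. So a closed field contains either all of $u,w,A$ or none of them.

Let $K_0$ be the algebraic closure of $\mathbb C(s,y)$ in $\mathcal M$. It is closed, and it does not contain $u$. Otherwise both $u$ and $A$ would be algebraic over $\mathcal C(y)$, where $\mathcal C$ is the field of constants of $\partial_y$. That contradicts Ax's theorem with $n=1$.

**Lemma D.1.** *Let $K$ be closed with $u\notin K$, and let $D=\alpha\partial_s+\beta\partial_y\ne0$ with $\alpha,\beta\in K$. Let $\mathcal A$ be the union of all finite-dimensional $D$-stable $K$-subspaces of $\mathcal M$. Then the algebraic closure $K'$ of $K(\mathcal A)$ in $\mathcal M$ is closed, and $u\notin K'$.*

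**Proof.** The commutators $[D,\partial_s]$ and $[D,\partial_y]$ lie in $K\partial_s+K\partial_y$. Hence, if $v_1,\dots,v_r$ span a $D$-stable space, so do all the $v_i,\partial_sv_i,\partial_yv_i$ together. Thus $\mathcal A$ is stable under both derivations, and $K'$ is closed.

We next show that $DA\notin K$. By (D.1),

$$DA=\frac{\beta-\alpha A}{s-w}.$$

Suppose that this lies in $K$. If $\alpha=0$, then $w\in K$, which is false. If $\alpha\ne0$, then $A=k_1+k_2w$ with $k_1,k_2\in K$. Apply $\partial_y$, denoted by a prime, and multiply by $s-w$:

$$1=(k_1'+k_2'w)(s-w)+k_2w(1+w).$$

Since $w$ is transcendental over $K$, we may compare coefficients:

$$sk_1'=1,\qquad k_1'=sk_2'+k_2,\qquad k_2'=k_2.$$

These give $k_2=1/(s(1+s))$. But then $k_2'=0\ne k_2$, a contradiction.

Now suppose that $u\in K'$, so that $A\in K'$ as well. Then $u$ and $A$ are algebraic over $K(v)$ for a vector $v=(v_1,\dots,v_r)^T$ satisfying $Dv=Bv$, with $B\in K^{r\times r}$. Choose a subfield $K_1\subset K$, generated over $\mathbb Q$ by finitely many elements, say $\nu$, such that $u$ and $A$ are algebraic over $K_1(v)$. The field $\mathcal E=K(v,u,A)$ is stable under $D$.

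Since $K$ is algebraically closed in $\mathcal E$ and has characteristic zero, the $n$-fold tensor product $\mathcal E\otimes_K\dots\otimes_K\mathcal E$ is an integral domain. The derivation $D$ extends to it by the Leibniz rule, and then to its fraction field $\mathcal F$. Let $\mathcal C$ be the field of constants of $\mathcal F$. Write $v^{(i)},u_i,A_i$ for the copies of $v,u,A$ in the $i$th factor.

The solutions of $Dv=Bv$ in $\mathcal F^r$ form a $\mathcal C$-space of dimension at most $r$. Hence the coordinates of all the $v^{(i)}$ lie in a field generated over $\mathcal C$ by at most $r^2$ elements. It follows that

$$\operatorname{tr.deg}_{\mathcal C}\,\mathcal C(A_1,u_1,\dots,A_n,u_n)\le\nu+r^2.$$

On the other hand, $1$ and $DA$ are linearly independent over $K$. So $DA_1,\dots,DA_n$ are linearly independent over $K$ in the tensor product, and the $A_i$ are linearly independent over $\mathbb Q$ modulo $\mathcal C$. Ax's theorem gives $n+1\le\nu+r^2$, which fails for large $n$. $\square$

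**Completion of the proof.** We show by induction that the entries of a finite formula lie in a closed field that does not contain $u$. Start with $K_0$. Let $K$ be such a field for the earlier entries, and let $g$ be the next entry.

- Under (F1), $g\in K$.
- Under (F2), $g=F(t)$ with $t\in K$. If the Taylor series of $t$ is constant, then so is that of $g$. Otherwise $D=t_y\partial_s-t_s\partial_y$ is nonzero, and $Dg=0$ by the chain rule. So $g\in\mathcal A$.
- Under (F3), the $K$-span of $1,g,Dg,\dots,D^{r-1}g$ is $D$-stable. So $g\in\mathcal A$.

Whenever $g\in\mathcal A$, Lemma D.1 supplies the next field. Thus $u$ is never an entry. $\square$

## Appendix E. The proof of Corollary 3.9

**Necessity.** Regard the constants in a composition as variables $c\in\mathbb C^j$. A library gives countably many compositions $\Phi(c,a)$, each holomorphic on the open set where all its operations are defined.

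If $q$ is served, we can choose a composition $\Phi$, an open ball $B\subset\mathbb C^j$, an open interval $J\ni q$ and a compact interval $I$ of positive length, all with rational data, such that:

- $\Phi$ is defined on $B\times I$;
- $a>\tau$ throughout $J\times I$;
- $\Phi(c,\cdot)=T_q$ on $I$ for some $c\in B$.

There are only countably many such choices. If uncountably many exponents are served, then one choice works for uncountably many of them. For that choice, consider the real-analytic function

$$\Psi(q,c)=\int_I|\Phi(c,a)-T_q(a)|^2\,da\qquad\text{on }J\times B.$$

Its zero set has an uncountable projection to $J$. By the stratification theorem for semianalytic sets [18], this zero set is a countable union of connected real-analytic manifolds. On one of them $q$ is not constant, so $dq\ne0$ at some point of it.

Hence there is a smooth map $q\mapsto c(q)$ on an interval, with $T_q(a)=\Phi(c(q),a)$ for $a\in I$. The components of $c(q)$ are allowed by (F2). This contradicts Theorem 3.8.

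**Sufficiency.** Let $S=\{q_0,q_1,\dots\}$. For the exponent $q_j$, let $g_j(\xi)$ be the right side of (3.3) at $z=z_c\xi$. By Lemma 3.2, $g_j$ is holomorphic and bounded by $2$ in the unit disc. So

$$F(t)=\sum_jt^{2^j}g_j\big(t^{2^{j+1}}\big)$$

is holomorphic in the unit disc.

Put $m=2^{j+1}$ and $\omega=e^{2\pi i/m}$. Only the $j$th summand contains powers of $t$ with exponent congruent to $m/2$ modulo $m$, and all its powers are of this kind. Therefore

$$\frac1m\sum_{l=0}^{m-1}(-1)^lF(\omega^lt)=t^{m/2}g_j(t^m).$$

For $t=(\mu a^{-p}/z_c)^{1/m}\in(0,1)$ we have $T_{q_j}(a)=a\,g_j(t^m)$. Thus the library $\{\exp,\log,F\}$ serves every exponent in $S$. $\square$
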